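# Real Log Canonical Thresholds When Some Parameters Are Held Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurumadani computes the real log canonical threshold of a statistical model at a non-singular point of the set of realizable parameters by treating some parameters as constants. Outside his hypotheses, fixing parameters can make the threshold larger. This paper determines how much larger.

Let $r$ and $n\ge2$ be the rank and corank of the Fisher information of the parameters that stay free. After $r/2$ is subtracted, fixing the other parameters multiplies the threshold by at most $n/2$. If $n\ge3$ and the order of vanishing does not depend on the fixed parameters, the factor is at most $(2n-1)/4$. Both constants are optimal at non-singular points, and both come from optimal nonlinear bounds. In particular, Varchenko's counterexample to semicontinuity is extremal among equimultiple families. The proofs rest on a comparison of real and complex thresholds, which includes the sharp inequality $\operatorname{rlct}\le\frac n2\operatorname{lct}$ for every real analytic germ in $n\ge2$ variables.

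## 1 Introduction

The principal idea of [Ku2] is to regard the parameters running along the set of realizable parameters as constants. We ask how far this operation can overestimate the threshold when the hypotheses of [Ku2] are weakened or dropped.

### 1.1 Symbols and Assumptions

Let $p(X|\theta,\tau)$ be a model with parameters $(\theta,\tau)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Suppose that it realizes the true distribution at the origin $O$, an interior point near which the prior is positive and continuous. The Kullback–Leibler divergence $K(\theta,\tau)$ is assumed analytic near $O$. Its zero set is denoted by $\Theta_*$.

For a real analytic germ $g\not\equiv0$ at $0\in\mathbb R^n$, put
$$\operatorname{rlct}(g)=\sup\{c:|g|^{-c}\text{ is integrable near }0\in\mathbb R^n\},$$
$$\operatorname{lct}(g)=\sup\{c:|g|^{-2c}\text{ is integrable near }0\in\mathbb C^n\}.$$
If $g$ vanishes to order $N\ge1$, then $1/N\le\operatorname{rlct}(g)\le n/N$. The two numbers to be compared are
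$$\lambda_O=\operatorname{rlct}(K),\qquad \lambda_{\rm fix}=\operatorname{rlct}(K(\cdot,0)).$$
We write $A\asymp B$ when each side is at most a constant multiple of the other.

### 1.2 Previous Results

Suppose that $\Theta_*$ is locally $\{\theta=0\}$. Under a vanishing condition valid for all $\tau$, and a linear independence condition valid in all directions, [Ku1, Ku2] give
$$\lambda_O=\lambda_{\rm fix}=\frac{d_1-r+rm}{2m}.\tag{1.1}$$
The integers $r$ and $m$ are recalled in Section 2.1.

The complex threshold cannot increase under restriction, and it is lower semicontinuous in families [DK]. The real threshold has neither property; see [J] for a recent account. Varchenko [V] found a family in three variables whose threshold falls from $5/8$ to nearly $1/2$. Perturbations of that particular function are studied in [Ka2]. Saito [S] showed that the inequality $\operatorname{lct}\le\operatorname{rlct}$ can be strict.

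On the positive side, integrability of $|g|^{-c}$ is stable under analytic perturbation in two variables, by Karpushkin [Ka1]. It is stable in three variables for $c<2/N$, by Phong, Stein and Sturm [PSS]. These are the closest earlier results. We know of no earlier sharp bound on the loss in higher dimensions, or for equimultiple families in dimension three or more.

### 1.3 An Example Where Fixing a Parameter Raises the Threshold

Let $l\ge2$ be even. Let $X$ be bivariate normal with identity covariance and mean $(|\theta|^2-\tau\theta_1,\ |\theta|^l)$. Then
$$2K=(|\theta|^2-\tau\theta_1)^2+|\theta|^{2l},$$
so $\Theta_*$ is the $\tau$-axis and is non-singular. Since $K(\theta,0)\asymp|\theta|^4$, we have $\lambda_{\rm fix}=d_1/4$.

For $\tau\ne0$, the function $|\theta|^2-\tau\theta_1$ can replace $\theta_1$ as a coordinate. Fubini's theorem therefore gives
$$\lambda_O\le\frac12+\frac{d_1-1}{2l}.$$
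For $d_1=3$ and $l=6$, the submodel has threshold $3/4$, while the full model has threshold at most $2/3$.

### 1.4 Why Is the Error Bounded?

Complex thresholds behave well, so the task is to bound the gap between the real and complex thresholds.

In one variable, a gap requires a large cluster of roots that stays away from its complex conjugate. This cannot happen when the cluster contains more than half of the roots. A connectedness theorem carries this observation to three variables. Averaging over three-dimensional subspaces then carries it to every dimension.

The use of root clusters comes from [PSS, PS]. Combining general linear sections with connectedness is a familiar device in birational geometry; see, for example, [P].

## 2 Main Theorem

### 2.1 Separating the Regular Parameters

Let $r$ be the rank of the Hessian of $K(\cdot,0)$ at $0$, which is the Fisher information in $\theta$. Put $n=d_1-r$. Order the coordinates as $\theta=(u,x)\in\mathbb R^r\times\mathbb R^n$ so that the Hessian in $u$ is positive definite.

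By the implicit function theorem, $K$ has an analytic local minimizer $u_*(x,\tau)$ in $u$. Define
$$G(x,\tau)=K(u_*(x,\tau),x,\tau),\qquad g=G(\cdot,0).$$
Then $K\asymp|u-u_*|^2+G$. If $n=0$ or $g\equiv0$, then $\lambda_{\rm fix}=r/2\le\lambda_O$, and we exclude these cases.

The nonnegative function $g$ has an even order $2m$. Thresholds add for sums of nonnegative functions in separate variables [W], so
$$\lambda_{\rm fix}=\frac r2+\frac{s}{2m},\qquad \lambda_O=\frac r2+\frac{\sigma}{2m},\tag{2.1}$$
where $s=2m\operatorname{rlct}(g)\in[1,n]$ and $\sigma=2m\operatorname{rlct}(G)$. Formula (1.1) is the case $s=\sigma=n$.

**Definition 2.1.** An analytic germ $G(x,\tau)$ is *equimultiple* if the order of $G(\cdot,\tau)$ at $x=0$ is the same for all small $\tau$. A model is equimultiple if its function $G$ is.

**Remark 2.1.** Suppose that Assumption 1(0)–(2) of [Ku2] holds with $m\ge2$, and that its condition (3)(ii) holds in at least one direction. Then the model is equimultiple, with the same $r$ and $m$.

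Indeed, in the notation of that paper, [Ku2, Main Theorem 1] gives $u_*=O(|x|^m)$ and
$$G=\tfrac12\mathbb E_X\big[\{F_1(X|u_*)+F_m(X|x)\}^2\big]+O(|x|^{2m+1}).$$
In a direction satisfying (3)(ii), the first term has order exactly $2m$. Formula (1.1) is proved there when (3)(ii) holds in every direction.

### 2.2 Main Theorems

For $n\le2$, put $\Phi_n(s)=\Psi_n(s)=s$. For $n\ge3$ and $1\le s\le n$, put
$$\Phi_n(s)=\min\Big\{1+\frac{2(s-1)}{n-1},\ 2\Big\},\qquad
\Psi_n(s)=\begin{cases}\Phi_n(s),& s\le n-\frac12,\\[1mm] \dfrac{2s}{2n-1-s},& s\ge n-\frac12.\end{cases}$$
These functions are continuous and nondecreasing. Checking each piece gives
$$\Phi_n(s)\ge\frac{2s}{n}\quad(n\ge2),\qquad \Psi_n(s)\ge\frac{4s}{2n-1}\quad(n\ge3).\tag{2.2}$$

The germs in the next two theorems may change sign.

**Main Theorem 1.** *Let $g$ be a real analytic germ in $n$ variables, of finite order $N\ge1$, and put $s=N\operatorname{rlct}(g)$. Then*
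$$N\operatorname{lct}(g)\ge\Phi_n(s).$$
*In particular, for $n\ge2$,*
$$\operatorname{lct}(g)\le\operatorname{rlct}(g)\le\frac n2\operatorname{lct}(g).$$

**Main Theorem 2.** *Let $G(x,\tau)$ be a real analytic germ such that $g=G(\cdot,0)$ is as in Main Theorem 1.*

1. *If $0<c<\Phi_n(s)/N$, there are neighborhoods $B$ of $x=0$ and $U$ of $\tau=0$ such that*
$$\sup_{\tau\in U}\int_B|G(x,\tau)|^{-c}\,dx<\infty.$$
2. *If $G$ is equimultiple, the same holds for $0<c<\Psi_n(s)/N$.*

*Consequently, every model satisfies $\sigma\ge\Phi_n(s)$, and every equimultiple model satisfies $\sigma\ge\Psi_n(s)$. In particular,*
$$\lambda_{\rm fix}-\frac r2\le\frac n2\Big(\lambda_O-\frac r2\Big)\qquad(n\ge2),\tag{2.3}$$
$$\lambda_{\rm fix}-\frac r2\le\frac{2n-1}{4}\Big(\lambda_O-\frac r2\Big)\qquad(n\ge3,\ \text{equimultiple}).\tag{2.4}$$

**Main Theorem 3.** *Fix $r\ge0$, $n\ge3$ and $s_0\in[1,n]$. Consider the models with these values of $r$ and $n$, and with any $m$, such that $d_2=1$, $\Theta_*=\{\theta=0\}$ and $s\ge s_0$.*

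*The infimum of $\sigma$ over these models is $\Phi_n(s_0)$. Over the equimultiple ones it is $\Psi_n(s_0)$. In particular, the constants in (2.3) and (2.4) cannot be lowered, even at non-singular points.*

**Remark 2.2.** Main Theorem 2(1) for $n\le3$ is due to [Ka1, PSS]. The case $n\le2$ of Main Theorem 1 should also be regarded as known; compare [V, PSS]. The proofs below cover these cases.

For $n=3$, the constant in (2.4) is $5/4$. This is the ratio of the values $5/8$ and $1/2$ in Varchenko's example.

**Corollary 2.1.** *Suppose that a model is equimultiple and that $\lambda_{\rm fix}=(d_1-r+rm)/(2m)$. If $d_1-r\le3$, then $\lambda_O=\lambda_{\rm fix}$. For each value of $d_1-r\ge4$, this implication fails at a non-singular point of some model.*

*Proof.* The hypothesis says that $s=n$. Equimultiplicity gives $G\le C|x|^{2m}$, so $\sigma\le n$. Now $\Psi_n(n)=n$ for $n\le3$, whereas $\Psi_n(n)=2n/(n-1)<n$ for $n\ge4$. Apply Main Theorems 2 and 3. ∎

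### 2.3 Results Used in the Proofs

A *weight* is a finite product $W=\prod_i|g_i|^{-a_i}$, where the $g_i\not\equiv0$ are real analytic germs and $a_i\ge0$. We call $W$ *$\mathbb R$-integrable* if $W$ is integrable near the real origin. We call it *$\mathbb C$-integrable* if $W^2$ is integrable near the complex origin.

* **(F1)** Each property persists when the exponents are slightly increased, and $\mathbb C$-integrability implies $\mathbb R$-integrability. Both facts are read off from a resolution defined over $\mathbb R$; compare [S, Corollaries 1 and 2].
* **(F2)** If the restriction of $W$ to a linear subspace is $\mathbb C$-integrable, then so is $W$ [DK, Proposition 2.2].
* **(F3)** Let the $g_i$ depend analytically on $\tau$, and let $W_0$ be $\mathbb C$-integrable. Then $W_\tau^2$ is integrable on a fixed complex neighborhood for all small $\tau$ [DK, Main Theorem 0.2].
* **(F4)** Let the $a_i$ be rational, and let $\mu$ be a complex log resolution of $\prod_i g_i$. Consider the points of $\mu^{-1}(0)$ near which the pullback of $W^2dV$ has infinite mass. They form a connected set, possibly empty. This is the Kollár–Shokurov connectedness theorem [Ko, Theorem 7.4].
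* **(F5)** Suppose that a monic polynomial over $\mathbb C\{\eta_1,\eta_2\}$ has discriminant equal to a monomial times a unit. Then its roots lie in $\mathbb C\{\eta_1^{1/L},\eta_2^{1/L}\}$ for some $L$. This is the Abhyankar–Jung theorem [PR].

We also use an identity that follows from polar coordinates. If $V$ is a uniformly distributed $j$-dimensional subspace of $\mathbb R^n$ and $\phi\ge0$, then
$$\mathbb E_V\int_V\phi=C_{n,j}\int_{\mathbb R^n}|x|^{j-n}\phi(x)\,dx.\tag{2.5}$$

### 2.4 Proof of Main Theorem 1

We begin with a weighted form of the cluster estimates of [PSS, PS].

**Lemma 2.1.** *Let $\beta,\delta>0$ and $N\delta<2$. Suppose that $j\delta\ne1$ and $\beta+j\delta\ne1$ for $0\le j\le N$. Let $z_0=0$, and let $z_1,\dots,z_N\in\mathbb C$ have modulus at most $1/4$. Put $\delta_0=\beta$ and $\delta_j=\delta$ for $j\ge1$, and define*
$$w(z)=\prod_{j=0}^N|z-z_j|^{-\delta_j},\qquad M_i(\rho)=\rho\prod_{j=0}^N\max\{\rho,|z_i-z_j|\}^{-\delta_j},$$
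$$M=\max_i\sup_{0<\rho\le2}M_i(\rho).$$
*There is a constant $C=C(N,\beta,\delta)$ with the following properties.*

*(a) $\int_{|z|\le1}w^2\,dV\le CM^2$.*

*(b) If $\prod_{j\ge1}(z-z_j)$ has real coefficients, then $M\le C\int_{-1}^1w(t)\,dt$.*

*Proof.* (a) If $z_i$ is a root nearest to $z$, then $|z-z_j|\ge\frac12\max\{|z-z_i|,|z_i-z_j|\}$ for every $j$. Hence
$$\int_{|z|\le1}w^2\,dV\le C\sum_i\int_0^2M_i(\rho)^2\,\frac{d\rho}{\rho}.$$
On each of at most $N+1$ intervals, $M_i$ is a constant times a power of $\rho$. The exponent is $1-\sum_{|z_j-z_i|\le\rho}\delta_j$, which lies in a fixed finite set not containing $0$. So each interval contributes at most $CM^2$.

(b) Fix $i$, and call $\rho$ *heavy* if $\sum_{|z_j-z_i|\le\rho}\delta_j>1$. The function $M_i$ increases until $\rho$ becomes heavy and decreases afterwards.

If no radius is heavy, then $\sup M_i=M_i(2)\le2$. This case is settled because $w\ge1/C$ on $[-1,1]$.

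Otherwise $1/2$ is heavy, and it suffices to bound $M_i(\rho)$ for heavy $\rho\le1/2$. We claim that the disc $D=\{|z-z_i|\le\rho\}$ contains a real point $t_0$ with $|t_0|\le1/4$.

This is clear if $z_0\in D$. If not, $D$ contains more than $1/\delta>N/2$ of the roots $z_1,\dots,z_N$. Its mirror image contains equally many, so the two discs share a root $z$. Both $z$ and $\bar z$ then lie in $D$, and we take $t_0=\operatorname{Re}z$.

For real $t$ with $|t-t_0|\le\rho$, we have $|t-z_j|\le3\max\{\rho,|z_i-z_j|\}$. Integrating $w$ over this interval gives at least $M_i(\rho)/C$. ∎

The extra factor $|v_1|^{-\beta}$ in the next lemma will be needed for equimultiple families.

**Lemma 2.2.** *Let $h(v)$ be a real analytic germ of finite order $N$ in three variables. Let $\beta\ge0$, $\delta>0$ and $N\delta<2$. If $W=|v_1|^{-\beta}|h|^{-\delta}$ is $\mathbb R$-integrable, then it is $\mathbb C$-integrable.*

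*Proof.* If $N=0$, both conditions say $\beta<1$. Let $N\ge1$. By (F1), we may increase $\beta$ and $\delta$ slightly so that they are rational and satisfy the hypotheses of Lemma 2.1.

Choose real linear coordinates $(t,y)\in\mathbb R\times\mathbb R^2$ such that $t=v_1$ and $h(t,0)$ has order $N$. By Weierstrass preparation, we may assume that $h$ is a real Weierstrass polynomial of degree $N$ in $t$. Then $W$ is integrable over the set where $|t|\le1$ and $y$ is real and small. Suppose that $W$ is not $\mathbb C$-integrable.

*Step 1: resolving the base.* Let $\Delta(y)$ be the discriminant in $t$ of the squarefree part of $t\,h(t,y)$. Resolve $\Delta$ by blowing up real points, beginning with the origin. Let $\pi:S\to(\mathbb C^2,0)$ be the complexified map and $J$ its Jacobian.

At each real point of $Z=\pi^{-1}(0)$, there are coordinates defined over $\mathbb R$ in which $\Delta\circ\pi$ and $J$ are monomials times units.

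The curve $Z$ is a union of copies of $\mathbb{CP}^1$. Each carries the standard conjugation, and they meet only at real points. Thus $Z\setminus Z(\mathbb R)$ is a disjoint union of open hemispheres, each disjoint from its conjugate. It follows that every nonempty, connected, conjugation-invariant subset of $Z$ contains a real point.

*Step 2: finding a real point of divergence.* Let $T$ be the set of $Q\in Z$ such that the pullback of $W^2dV$ has infinite mass near $(0,Q)\in\mathbb C\times S$. This set is conjugation-invariant. It is nonempty because $\pi$ is proper.

Choose a log resolution $\mu$ of $t\,h$ that factors through $\mathbb C\times S$. Then $\{0\}\times T$ is the image of the set in (F4), so $T$ is connected. By Step 1, it contains a real point $Q$.

*Step 3: comparing the integrals at $Q$.* Let $\eta=(\eta_1,\eta_2)$ be coordinates at $Q$ as in Step 1. By (F5), the roots $z_0=0,z_1,\dots,z_N$ of $t\,h$ are convergent series in $\eta_1^{1/L},\eta_2^{1/L}$.

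Every difference $z_i-z_j$ that is not identically zero divides $\Delta\circ\pi$, so it is a monomial times a unit. Therefore $|z_i-z_j|\asymp|\eta_1|^{a_{ij}}|\eta_2|^{b_{ij}}$ for suitable exponents.

Let $M(\eta)$ be the quantity in Lemma 2.1. For large $k_1,k_2$, the function $M|J|$ varies by at most a fixed factor on each complex region
$$\{2^{-k_1-1}<|\eta_1|\le2^{-k_1},\quad 2^{-k_2-1}<|\eta_2|\le2^{-k_2}\}.$$
Put $\omega_k=2^{-k_1-k_2}\,(M|J|)(2^{-k_1},2^{-k_2})$.

Apply Lemma 2.1(b) at the real points of these regions. Since $W$ is $\mathbb R$-integrable, we get $\sum_k\omega_k<\infty$. By Lemma 2.1(a), the complex mass near $(0,Q)$ is then at most $C\sum_k\omega_k^2<\infty$. This contradicts $Q\in T$. ∎

**Lemma 2.3.** *If $g$ has order $N\ge1$ and $0<b<1/N$, then $|x|^{1-n}|g|^{-b}$ is integrable near $0\in\mathbb R^n$.*

*Proof.* After a rotation, Weierstrass preparation gives $|g|\asymp\prod_{j=1}^N|x_1-z_j(x_2,\dots,x_n)|$. By Hölder's inequality,
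$$\int_{-\rho}^{\rho}\prod_j|x_1-z_j|^{-b}\,dx_1\le C\rho^{1-bN},$$
uniformly in the roots. Hence the shell $\rho/2\le|x|\le\rho$ contributes at most $C\rho^{1-bN}$ to the integral in the statement. Sum over dyadic $\rho$. ∎

***Proof of Main Theorem 1.*** First let $n\le2$ and $0<c<\operatorname{rlct}(g)$. Then $cN<2$. Regard $g$ as a function of three variables and apply Lemma 2.2 with $\beta=0$. Together with (F1), this gives $\operatorname{lct}(g)=\operatorname{rlct}(g)$.

Now let $n\ge3$ and $\vartheta=2/(n-1)$. Given $0<c<\Phi_n(s)/N$, write
$$c=\vartheta a+(1-\vartheta)b,\qquad 0<a<s/N,\quad 0<b<1/N.$$
By Lemma 2.3 and Hölder's inequality, the function
$$|x|^{3-n}|g|^{-c}=\big(|g|^{-a}\big)^{\vartheta}\big(|x|^{1-n}|g|^{-b}\big)^{1-\vartheta}$$
is integrable near $0$.

By (2.5), the restriction of $|g|^{-c}$ to almost every three-dimensional subspace $V$ is $\mathbb R$-integrable. For almost every $V$, the germ $g|_V$ also has order $N$. Choose $V$ with both properties.

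Since $cN<2$, Lemma 2.2 shows that the restriction is $\mathbb C$-integrable. By (F2), $\operatorname{lct}(g)\ge c$. The last assertion follows from (F1) and (2.2). ∎

### 2.5 Proof of Main Theorem 2

**Lemma 2.4.** *Let $H(v,\tau)$ be real analytic, and let $\beta\ge0$ and $c>0$. If $|v_1|^{-\beta}|H(v,0)|^{-c}$ is $\mathbb C$-integrable, then there are real neighborhoods $B$ and $U$ such that*
$$\sup_{\tau\in U}\int_B|v_1|^{-\beta}|H(v,\tau)|^{-c}\,dv<\infty.$$

*Proof.* By (F1), the hypothesis also holds for some $c'>c$. Put $W_\tau=|v_1|^{-\beta}|H(v,\tau)|^{-c'}$. By (F3), there are closed real balls $B$ and $U$ such that $W_\tau^2$ is integrable on a complex neighborhood of $B$ for every $\tau\in2U$.

For an integer $k\ge1$, consider $\prod_{j=1}^kW_\tau(v^{(j)})$ as a weight in $(v^{(1)},\dots,v^{(k)},\tau)$. At each point of $B^k\times2U$, its restriction to the slice of constant $\tau$ is $\mathbb C$-integrable. By (F2), (F1) and compactness, it is integrable over $B^k\times2U$. Thus $I(\tau)=\int_BW_\tau\,dv$ belongs to $L^k(2U)$ for every $k$.

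Let $A(\tau,\varepsilon)$ be the mass of $\{v\in B:|H(v,\tau)|\le\varepsilon\}$ for the finite measure $|v_1|^{-\beta}dv$. Let $\Lambda>0$ be a Lipschitz constant for $H$. For $\tau\in U$, small $\varepsilon$ and $|\tau'-\tau|\le\varepsilon/\Lambda$,
$$A(\tau,\varepsilon)\le A(\tau',2\varepsilon)\le(2\varepsilon)^{c'}I(\tau').$$
Averaging the $k$-th power over these $\tau'$ gives $A(\tau,\varepsilon)\le C_k\varepsilon^{c'-d_2/k}$, uniformly in $\tau$. Choose $k$ with $c'-d_2/k>c$, and sum over dyadic $\varepsilon$. ∎

***Proof of Main Theorem 2.*** Part (1) follows from Main Theorem 1 and Lemma 2.4 with $\beta=0$.

For part (2), only the case $n\ge3$, $s>n-\frac12$ remains. We may assume that
$$2<Nc<\frac{2s}{2n-1-s}.\tag{2.6}$$

Fix a direction in $\mathbb R^n$ and rotate it to the first axis. Use the blow-up chart $x=(t,ty)$, and write $v=(t,y)$. By equimultiplicity,
$$G(t,ty,\tau)=t^NH(v,\tau)$$
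with $H$ analytic. Put $h=H(\cdot,0)$. By compactness of the sphere of directions, it suffices to prove that
$$\sup_\tau\int|t|^{n-1-Nc}\,|H(v,\tau)|^{-c}\,dv<\infty\tag{2.7}$$
for $v$ and $\tau$ in small neighborhoods of $0$.

For $(n-1)/N<a<s/N$, put $\beta_a=Na-n+1\in(0,1)$. Pulling back $|g|^{-a}dx$ shows that
$$|t|^{-\beta_a}|h|^{-a}\ \text{ is }\mathbb R\text{-integrable.}\tag{2.8}$$
Since $|t|\le|v|$, the same is true of $|v|^{-\beta_a}|h|^{-a}$.

*Case $n\ge4$.* Let $0<\vartheta<2/(n-\beta_a)$, and define $\kappa$ by $\vartheta\beta_a+(1-\vartheta)\kappa=n-2$. Then $\kappa<n$. By Hölder's inequality,
$$|v|^{2-n}|h|^{-\vartheta a}=\big(|v|^{-\beta_a}|h|^{-a}\big)^{\vartheta}\big(|v|^{-\kappa}\big)^{1-\vartheta}$$
is integrable near $0$.

By (2.5), $|h|^{-\vartheta a}$ is $\mathbb R$-integrable on some plane. The two-variable case of Main Theorem 1 and (F2) give $\operatorname{lct}(h)\ge\vartheta a$. (This is trivial if $h(0)\ne0$.) Letting $\vartheta$ and $a$ tend to their upper limits, we obtain
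$$\operatorname{lct}(h)\ge\frac{2s}{N(2n-1-s)}>c.$$

Moreover, $Nc<2n/(n-1)\le n-1$, so the power of $|t|$ in (2.7) is bounded. Lemma 2.4 with $\beta=0$ proves (2.7).

*Case $n=3$.* Here (2.6) gives $2<Nc<2s/(5-s)\le s$. Hence (2.8) holds with $a=c$.

Let $N'$ be the order of $h$. Integrability of $|v|^{-\beta_a}|h|^{-a}$ forces $\beta_a+aN'<3$, that is, $a(N+N')<5$. Letting $a\to s/N$ gives $sN'/N\le5-s$. Together with (2.6), this yields $cN'<2$.

By Lemma 2.2, $|t|^{-\beta_c}|h|^{-c}$ is $\mathbb C$-integrable. Lemma 2.4 with $\beta=\beta_c=Nc-2$ proves (2.7).

Finally, take $N=2m$ and integrate the uniform bounds over $\tau$. This gives the lower bounds for $\sigma$. Inequalities (2.3) and (2.4) follow from (2.1) and (2.2). ∎

## 3 Examples

Let $n\ge3$ and $m\ge2$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and let $l$ be a large integer.

Each function $G$ below is a sum $\sum_if_i(x,\tau)^2$ of squares of polynomials and vanishes exactly on $\{x=0\}$. The normal model with identity covariance and mean $(u,f_1,f_2,\dots)$ has
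$$K=\tfrac12(|u|^2+G),\qquad \Theta_*=\{\theta=0\}.$$
The factor $\frac12$ does not affect thresholds. By Fubini's theorem, an upper bound for $\operatorname{rlct}(G(\cdot,\tau))$ that holds for all small $\tau>0$ is also an upper bound for $\operatorname{rlct}(G)$.

### 3.1 A Model Whose Order Drops

**Example 3.1.** For even $m$, let
$$G=(|x|^2-\tau t)^m+|x|^{2l}.$$
Then $g\asymp|x|^{2m}$, so $s=n$. For $\tau>0$, use $|x|^2-\tau t$ as a coordinate in place of $t$. This gives
$$\sigma\le2+\frac{(n-1)m}{l}=\Phi_n(n)+O(1/l).$$

### 3.2 Equimultiple Models

**Example 3.2.** For even $k\ge2m$, let
$$G=t^{2m}+(|y|^2-\tau y_1)^k+|y|^{2l}.$$
The order is $2m$ for every $\tau$. Since $g\asymp t^{2m}+|y|^{2k}$, we have $s=1+(n-1)m/k$. Every rational number in $(1,\frac{n+1}2]$ occurs in this way.

For $\tau>0$, use $|y|^2-\tau y_1$ as a coordinate in place of $y_1$. This gives
$$\sigma\le1+\frac{2m}{k}+\frac{(n-2)m}{l}=\Phi_n(s)+O(1/l).$$

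**Example 3.3.** For even $k$ with $(n-1)m/n\le k\le m$, let
$$G=|x|^{2(m-k)}(|y|^2+t^4-\tau t^2)^k+|x|^{2l}.$$
The order is $2m$ for every $\tau$. For $n=3$ and $k=m=2$, this is essentially Varchenko's family [V].

At $\tau=0$, we have $g\asymp|x|^{2(m-k)}(|y|^2+t^4)^k$. On the region $|y|\ge|t|$ this is comparable to $|x|^{2m}$, so $g^{-c}$ is integrable there exactly when $2mc<n$.

On the region $|y|\le|t|$, substitute $y=t\eta$. The integral of $g^{-c}$ becomes comparable to
$$\int|t|^{n-1-2mc}(t^2+|\eta|^2)^{-kc}\,dt\,d\eta.$$
In polar coordinates, this converges exactly when $2mc<n$ and $2(m+k)c<2n-1$. By the condition on $k$, the second inequality implies the first. Therefore
$$s=\frac{(2n-1)m}{m+k},\qquad \Psi_n(s)=\frac{2m}{k}.$$
Every rational $s\in[n-\frac12,n]$ occurs.

Now let $\tau>0$, and work near a point with $t=0$ and $|\eta|^2=\tau$. There $t$ and $\zeta=|\eta|^2+t^2-\tau$ are part of a coordinate system, and $G\le C(\zeta^k+t^{2l})$. The Jacobian is comparable to $|t|^{n-1}$, so the threshold is at most $1/k+n/(2l)$. Hence
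$$\sigma\le\frac{2m}{k}+\frac{nm}{l}=\Psi_n(s)+O(1/l).$$

### 3.3 Proof of Main Theorem 3

The lower bounds follow from Main Theorem 2 and the monotonicity of $\Phi_n$ and $\Psi_n$. For the upper bounds, let $l\to\infty$ in the following models.

| Range of $s_0$ | All models | Equimultiple models |
|---|---|---|
| $[1,\frac{n+1}2]$ | Example 3.2 with $s\downarrow s_0$ | Example 3.2 with $s\downarrow s_0$ |
| $[\frac{n+1}2,n-\frac12]$ | Example 3.1 | Example 3.3 with $k=m$ |
| $[n-\frac12,n]$ | Example 3.1 | Example 3.3 with $s\downarrow s_0$ |

Here $s\downarrow s_0$ means that rational values $s\ge s_0$ tend to $s_0$, and we use the continuity of $\Phi_n$ and $\Psi_n$.

Finally, $s/\sigma\to n/2$ in Example 3.1, and $s/\sigma\to(2n-1)/4$ in Example 3.3 with $k=m$. ∎

## 4 Conclusion

A threshold computed with some parameters held constant always yields a lower bound for the local threshold of the full model. The loss does not depend on how many parameters were fixed. Its optimal form is $\Phi_n$ in general and $\Psi_n$ for equimultiple models, and non-singularity of $\Theta_*$ improves neither bound. The same functions bound the failure of semicontinuity of real thresholds in analytic families, in every dimension.

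Main Theorem 3 shows optimality among nondecreasing functions of $s$, with $m$ allowed to vary. We have not determined the exact set of pairs $(s,\sigma)$ that occur for a given $m$, or the behavior of the multiplicity of the threshold.
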